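\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\def\01{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\inp}[2]{\langle{#1}|{#2}\rangle}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Exp}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}[1][Proof.]{\par\noindent\textbf{#1}}{\nobreak\leavevmode\hfill$\Box$\par\bigskip}

\begin{document}
\title{Separating Superposed Inputs from Random Samples\\ for Total Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a quantum superposition of the inputs can beat random sampling by more than a
constant factor, even for computing a \emph{total} function. The task is to compute
$f(a_1,\ldots,a_k)$ with bounded error on every $k$-tuple of $b$-bit strings, given either
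copies of $\frac{1}{\sqrt{k}}\sum_i\ket{i,a_i}$ or uniformly random samples $(i,a_i)$.
For $b=1$ we give an explicit function for which $16k$ copies suffice, while
$\Omega(k\log\log k)$ samples are necessary. For inputs of $b=O(k^2)$ bits we give one for which
$O(k)$ copies suffice, while $\Omega(k\log k)$ samples are necessary.
Up to a constant factor, the second gap is the largest that a total function can have.
Whether the first is optimal for $b=1$ remains open.
The second result follows from a general transformation, based on zero-knowledge proofs,
that removes the promise from any partial Boolean function at the price of longer inputs.
\end{abstract}

\section{Introduction}

\subsection{Superposed inputs}

Suppose we want to evaluate a function of $k$ strings $a_1,\ldots,a_k\in\01^b$, but have no
control over which of them we get to see. Classically, we receive \emph{samples} $(i,a_i)$ for
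independent uniformly random $i$. The quantum counterpart of a sample is a \emph{copy} of the state
$$
\ket{\Psi_a}=\frac{1}{\sqrt{k}}\sum_{i=1}^k\ket{i,a_i}.
$$
Measuring a copy produces a sample, so copies are at least as useful as samples.
Wehner and de~Wolf~\cite{ww} analyzed the case $k=2$ as a tool for their lower bounds on locally
decodable codes. They proved that one copy computes any Boolean $f(a_1,a_2)$ with success
probability $1/2+1/2^{b+1}$, and that this is tight for parity. One sample says nothing about the
parity. Thus the superposition helps, though its advantage for parity fades as the inputs get longer.

For larger $k$ these states are the uniform quantum examples of Bshouty and Jackson~\cite{bj},
and they have mostly been studied under a promise on $a$. If $a$ is promised to be a Hadamard
codeword, then $O(1)$ copies identify it~\cite{bv}, whereas $\Omega(\log k)$ samples are needed.
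In distribution-free PAC learning, on the other hand, quantum examples save only a constant
factor~\cite{aw}. Gupta et~al.~\cite{gupta} recently considered arbitrary Boolean functions in a
related model, with one qubit per input bit and uniformly random inputs. Their concern was local
versus joint measurements.

The result closest to ours is the quantum coupon collector of Arunachalam et~al.~\cite{qcc}.
A set $S\subseteq[k]$ that is promised to miss a given constant number of elements can be learned
from $O(k)$ copies of the uniform superposition over $S$, but needs $\Theta(k\log k)$ random
elements of $S$. This gap uses the promise. It also uses the fact that the classical learner sees
only members of $S$: labeled samples $(i,a_i)$ of the characteristic vector would reveal the
missing elements after $O(k)$ steps.

\subsection{Total functions}

The theorem of Wehner and de~Wolf involves no promise. We ask what happens in that setting when
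there are many inputs: \emph{can copies save more than a constant factor over samples for a
function that is defined on all inputs?}
Every non-constant total function needs $\Omega(k)$ copies, and $O(k\log k)$ samples reveal all
of $a$. The question is therefore whether superposition can remove the coupon collector's logarithm.
There is reason to expect a negative answer. In query complexity, totality limits quantum speedups
to a polynomial~\cite{bbcmw}, and for non-adaptive queries it limits them to a constant
factor~\cite{montanaro}. To our knowledge, no total function with a super-constant gap between
copies and samples was known.

We give two such functions. The first has $b=1$. It can be computed from $16k$ copies and requires
$\Theta(k\log\log k)$ samples. The second has $b=O(k^2)$. It can be computed from $O(k)$ copies
and requires $\Omega(k\log k)$ samples. Hence, when the length of the inputs is unrestricted, the
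largest gap for a total function is exactly $\Theta(\log k)$. For arbitrary $b$, padding gives a gap of
$\Omega(\log\min\{k,b+\log k\})$. Both quantum algorithms measure each copy separately.

The only quantum ingredient is a variant of the Deutsch-Jozsa test~\cite{dj}. It checks that
many blocks all have a prescribed Hamming weight, and it \emph{never} raises a false alarm.
By itself it gives a separation only for a partial function, because it is unlikely to notice a
single flipped bit. Our main work is to catch such small violations by other means, without making
the problem easy for a classical algorithm.

For $b=1$ we require each block to be the graph of a low-degree polynomial. A faulty block with
many ones is caught by interpolation, and one with few ones by the weight test. A classical
algorithm cannot recognize an empty block, because the cells it has not seen almost always contain
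the graph of some polynomial. Codewords lying inside random lists also underlie the quantum
advantages of~\cite{yz,dqi}, where the goal is to find one. Here we only need one to exist.

For long inputs we show that \emph{any} promise can be removed. As in the cheat sheets of Aaronson,
Ben-David and Kothari~\cite{abk}, we append a locally checkable proof that the promise holds.
In our setting the proof cannot be kept at a secret location, since the classical algorithm sees
almost everything. We use a zero-knowledge proof instead, following the ``MPC in the head'' method
of Ishai et~al.~\cite{ikos}.

\section{Preliminaries}

We write $[k]=\{1,\ldots,k\}$ and $\Sigma=\01^b$. When $b>1$ we identify a bit $c$ with the
string $0^{b-1}c\in\Sigma$. Distances between distributions are total variation distances.
A function $f:D\rightarrow\01$ with $D\subseteq\Sigma^k$ is \emph{total} if $D=\Sigma^k$.

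\begin{definition}
The \emph{copy complexity} $Q(f)$ is the least $r$ such that some measurement on
$\ket{\Psi_a}^{\otimes r}$ outputs $f(a)$ with probability at least $2/3$, for every $a\in D$.
The \emph{sample complexity} $R(f)$ is the least $r$ such that some randomized algorithm does the
same from $r$ independent samples $(i,a_i)$, with $i$ uniform in $[k]$.
\end{definition}

Neither measure restricts the running time. For total functions, standard arguments confine both to a narrow range.

\begin{lemma}\label{lemrange}
Every non-constant total $f$ satisfies $k/18\leq Q(f)\leq R(f)\leq\lceil k\ln(3k)\rceil$.
\end{lemma}

\begin{proof}
There are $a,a'$ that differ in one position and have $f(a)\neq f(a')$.
Since $\inp{\Psi_a}{\Psi_{a'}}=1-1/k$, the probability of telling them apart from $r$ copies is at most
$\frac12+\frac12\sqrt{1-(1-1/k)^{2r}}\leq\frac12+\frac12\sqrt{2r/k}$.
This reaches $2/3$ only if $r\geq k/18$. The middle inequality holds because copies can be measured.
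Finally, $r$ samples miss some position with probability at most $ke^{-r/k}$.
\end{proof}

Our classical lower bounds go through erasures. The \emph{$\eps$-view} of $a$ is obtained by
replacing each $a_i$, independently with probability $\eps$, by a blank.

\begin{lemma}\label{lemerase}
Let $\mu_0$ and $\mu_1$ be distributions on $f^{-1}(0)$ and $f^{-1}(1)$ whose $\eps$-views are at
distance at most $1/4$. If $k\ln(1/\eps)>16$, then $R(f)>\frac{k}{2}\ln(1/\eps)$.
\end{lemma}

\begin{proof}
Let $\lambda=k\ln(1/\eps)$. Draw $N$ from the Poisson distribution with mean $\lambda$, and then
draw $N$ uniform indices. Each position is missed with probability $\eps$, independently of the others.
Hence we can generate these $N$ samples from an $\eps$-view: we draw the index sequence conditioned
on missing exactly the blank positions, and read off the values.

Suppose an algorithm computes $f$ from $r\leq\lambda/2$ samples. Run it on the first $r$ samples
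if $N\geq r$, and output 0 otherwise. By Chebyshev's inequality, $\Pr[N<r]\leq 4/\lambda<1/4$.
The probabilities of output 1 under $\mu_1$ and $\mu_0$ then differ by at least
$\Pr[N\geq r]/3>1/4$, a contradiction.
\end{proof}

\section{Testing Hamming Weights from Superposed Input}\label{secweight}

\subsection{Upper bound}

We begin with the measurement that both separations use.

\begin{lemma}[Weight test]\label{lemweight}
Let $B_1,\ldots,B_M\subseteq[k]$ be disjoint sets of size $s$, and let $0\leq w\leq s$.
There is a two-outcome measurement on one copy of $\ket{\Psi_a}$ with the following property.
Suppose all positions in these sets hold bits, and $B_j$ contains $h_j$ ones.
If $h_j=w$ for all $j$, then the measurement never fires. In general it fires with probability at least
$\frac{1}{ks}\sum_{j=1}^M(h_j-w)^2$.
\end{lemma}

\begin{proof}
Define the non-normalized states
$$
\ket{\tau_j}=\sum_{i\in B_j}\big(w\ket{i,0}-(s-w)\ket{i,1}\big).
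$$
They are pairwise orthogonal, and $\inp{\tau_j}{\tau_j}=s(w^2+(s-w)^2)\leq s^3$. Moreover
$$
\inp{\tau_j}{\Psi_a}=\frac{w(s-h_j)-(s-w)h_j}{\sqrt{k}}=\frac{s(w-h_j)}{\sqrt{k}}.
$$
Let ``fire'' correspond to the projector onto the span of the $\ket{\tau_j}$. Its probability is
$\sum_j|\inp{\tau_j}{\Psi_a}|^2/\inp{\tau_j}{\tau_j}$, and both claims follow.
\end{proof}

For even $m$, define a partial function $g_m$ on $n=m^2$ bits, divided into $m$ blocks of $m$ bits.
Its value is 1 if every block has weight $m/2$, and 0 if every block has weight $m/2-1$ or $m/2+1$.
On a 0-input, the weight test with $s=m$ and $w=m/2$ fires with probability at least $1/n$.
On a 1-input it never fires. Since $(1-1/n)^{2n}<1/3$, we get:

\begin{corollary}\label{corgupper}
$Q(g_m)\leq 2n$.
\end{corollary}

\subsection{Lower bound}

For a classical algorithm, the unseen bits make every block weight uncertain. If the deviations
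have random signs, then their first-order effects cancel, and $m$ blocks are too few to detect what remains.

\begin{lemma}\label{lemglower}
For all sufficiently large even $m$ we have $R(g_m)>\frac{1}{12}n\ln n$.
\end{lemma}

\begin{proof}
Under both distributions the blocks are independent. Under $\mu_1$ each block is a uniform string
of weight $m/2$. Under $\mu_0$ it is uniform among the strings of weight $m/2\pm1$.
Put $\eps=m^{-1/3}$, and let $\nu_1$ and $\nu_0$ be the distributions of the $\eps$-view of one block.

Consider a view in the support of $\nu_1$. It shows $m/2-u$ ones and $m/2-v$ zeros, for some
$u,v\geq 0$. Under $\nu_1$, the numbers $u$ and $v$ are independent binomials with mean $\theta=\eps m/2$.
Counting the ways to fill in the blanks gives the likelihood ratio
$$
L=\frac{\nu_0}{\nu_1}
=\frac{\binom{m}{m/2}}{2\binom{m}{m/2+1}}\cdot\frac{\binom{u+v}{u+1}+\binom{u+v}{u-1}}{\binom{u+v}{u}}
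=\left(1+\frac{2}{m}\right)\left(1+\frac{(u-v)^2-u-v-2}{2(u+1)(v+1)}\right).
$$
The numerator of the last fraction has second moment $O(\theta^2)$, because
$\Exp[(u-v)^4]=O(\theta^2)$ and $\Exp[(u+v+2)^2]=O(\theta^2)$.
By the Chernoff bound, $u,v\geq\theta/2$ except with probability $2e^{-\theta/8}$. Also $L\leq m$ always. Therefore
$$
\Exp_{\nu_1}[(L-1)^2]=O\big(\theta^{-2}+m^{-2}+m^2e^{-\theta/8}\big)=O(m^{-4/3}).
$$
A view drawn from $\nu_0$ falls outside the support of $\nu_1$ exactly when all $m/2+1$ majority
bits are visible. Hence $\Exp_{\nu_1}[L]=1-(1-\eps)^{m/2+1}\geq 1-e^{-\theta}$.
Using $\sqrt{L}\geq 1+\frac12(L-1)-\frac12(L-1)^2$, we obtain
$$
\sum_y\sqrt{\nu_0(y)\nu_1(y)}=\Exp_{\nu_1}[\sqrt{L}]\geq 1-O(m^{-4/3}).
$$
This overlap is multiplicative over independent blocks, so the views of $\mu_0$ and $\mu_1$ have
overlap $A\geq 1-O(m^{-1/3})$. Their distance is at most $\sqrt{1-A^2}=o(1)$.
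Lemma~\ref{lemerase} now gives $R(g_m)>\frac{n}{6}\ln m=\frac{1}{12}n\ln n$.
\end{proof}

\section{A Separation for a Total Function on Bits}\label{secbits}

Let $k$ be large, and let $q$ be the largest power of 16 with $q^{q/4+3}\leq k$.
Then $\ln q=(1+o(1))\ln\ln k$. Put $d=q/4$ and $M=q^{d+1}$. We divide the first $Mq^2$ input bits
into $M$ blocks and ignore the others. Each block is a $q\times q$ matrix with rows and columns
indexed by the field $\F_q$.

The \emph{graph} of a polynomial $P\in\F_q[X]$ of degree less than $d$ is the matrix with ones in
the cells $(u,P(u))$ and zeros elsewhere. There are $q^d$ graphs. Each has weight $q$, and two
different graphs have fewer than $d$ ones in common.

\begin{definition}
The total function $f_k:\01^k\rightarrow\01$ has value 1 if and only if every block is a graph.
\end{definition}

\subsection{Upper bound}

\begin{theorem}\label{thbitsupper}
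$Q(f_k)\leq 16k$. The algorithm measures each copy separately and never errs on a 1-input.
\end{theorem}

\begin{proof}
Apply the weight test, with $s=q^2$ and $w=q$, to each of $8k$ copies. Measure the other $8k$ copies
to get samples. Output 0 if the test ever fires, or if there is a block whose sampled cells agree
with no graph. Otherwise output 1. On a 1-input neither event can happen.

Now suppose some block is not a graph. We consider two cases, according to its weight.\\[1mm]
{\bf case 1:} the block has at most $q/2$ ones. By Lemma~\ref{lemweight}, each test fires with
probability at least $(q/2)^2/(kq^2)=1/(4k)$. The error probability is at most $e^{-2}<1/3$.\\[1mm]
{\bf case 2:} the block has more than $q/2$ ones. Split the samples into two batches of $4k$.
A batch misses any fixed cell with probability at most $e^{-4}$. By Markov's inequality, the first
batch contains at least half of the block's ones, except with probability $2e^{-4}$.
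That is at least $d$ ones, so at most one graph agrees with the first batch. If there is such a
graph, then the block differs from it in some cell, and the second batch misses that cell with
probability at most $e^{-4}$. The error probability is at most $3e^{-4}<1/3$.
\end{proof}

\subsection{Lower bound}

We first show that a sparse random set of cells is large enough to hide a graph.

\begin{lemma}\label{lemhide}
Let $E\subseteq\F_q\times\F_q$ contain each cell independently with probability $\eps=4q^{-1/4}$.
With probability $1-o(1)$ there is a graph all of whose ones lie in $E$.
\end{lemma}

\begin{proof}
Let $t=2q^{3/4}=\eps q/2$. By the Chernoff bound, every row contains at least $t$ cells of $E$,
except with probability $qe^{-t/4}$. Condition on this, and keep $t$ random cells of $E$ in each row.
This gives independent uniform $t$-element sets $T_u\subseteq\F_q$, one for each $u\in\F_q$.
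Let $Z$ be the number of polynomials $P$ of degree less than $d$ with $P(u)\in T_u$ for all $u$.
Then $\Exp[Z]=q^d(t/q)^q$.

Put $\alpha=\frac{q(t-1)}{t(q-1)}$ and $\beta=\frac{q}{t}-\alpha$. Both are nonnegative, and $\alpha+\beta/q=1$.
For $y,y'\in\F_q$ we have
$$
\Pr[y,y'\in T_u]=(t/q)^2\big(\alpha+\beta\cdot\mathbf{1}[y=y']\big).
$$
The difference of two independent uniform polynomials of degree less than $d$ is a uniform such
polynomial $P$. It vanishes on a given set $U\subseteq\F_q$ with probability
$q^{-\min\{|U|,d\}}\leq q^{-|U|}+q^{-d}$. Hence
\begin{align*}
\frac{\Exp[Z^2]}{\Exp[Z]^2}
&=\Exp_P\prod_{u\in\F_q}\big(\alpha+\beta\cdot\mathbf{1}[P(u)=0]\big)
\leq\sum_{U\subseteq\F_q}\alpha^{q-|U|}\beta^{|U|}\big(q^{-|U|}+q^{-d}\big)\\
&=(\alpha+\beta/q)^q+q^{-d}(q/t)^q=1+2^{-q}.
\end{align*}
Chebyshev's inequality gives $\Pr[Z=0]\leq 2^{-q}$.
\end{proof}

So an empty block usually looks like a graph whose ones were all missed. For a single block that
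explanation is very unlikely, but there are enough blocks for it to be true of many of them.

\begin{theorem}\label{thbitslower}
$R(f_k)\geq(1/8-o(1))\,k\ln\ln k$, and $R(f_k)=O(k\log\log k)$.
\end{theorem}

\begin{proof}
Under $\mu_1$ the blocks are independent uniform graphs. To draw from $\mu_0$, draw from $\mu_1$
and replace one uniformly chosen block by the zero matrix. The ignored bits are 0 in both cases.
Let $\eps=4q^{-1/4}$. Let $\nu$ be the distribution of the $\eps$-view of a uniform graph, and
$\zeta$ that of the zero matrix. Let $\zeta'$ be $\zeta$ conditioned on the event that the set $E$
of blanks contains all ones of some graph. By Lemma~\ref{lemhide}, $\zeta$ and $\zeta'$ are at distance $o(1)$.

Fix such a set $E$, and let $p_E$ be the probability that exactly these cells are blank.
Consider the view with blanks on $E$ and zeros elsewhere. Its probability under $\zeta'$ is at most
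$2p_E$ for large $q$. Its probability under $\nu$ is at least $q^{-d}p_E$.
So $L=\zeta'/\nu$ satisfies $0\leq L\leq 2q^d$ and $\Exp_\nu[L]=1$, and its variance under $\nu$ is at most $2q^d$.

The view of the blocks under $\mu_1$ has distribution $\nu^{\otimes M}$. In the view under $\mu_0$,
use $\zeta'$ instead of $\zeta$ for the empty block. This moves the distribution by $o(1)$, and
the result has density $\frac1M\sum_{j=1}^ML_j$ with respect to $\nu^{\otimes M}$, where $L_j$ is $L$
evaluated on the $j$th block. By Cauchy-Schwarz, its distance from $\nu^{\otimes M}$ is
$$
\frac12\,\Exp\left|\frac1M\sum_{j=1}^ML_j-1\right|\leq\frac12\sqrt{\frac{2q^d}{M}}=\frac{1}{\sqrt{2q}}=o(1).
$$
Lemma~\ref{lemerase} gives $R(f_k)>\frac{k}{2}\ln(q^{1/4}/4)=(1/8-o(1))\,k\ln\ln k$.

For the upper bound, output 0 exactly when the sampled cells of some block agree with no graph.
With $\lceil k\ln(3q^2)\rceil$ samples, a fixed faulty block is seen completely with probability at least $2/3$.
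\end{proof}

\section{Separations for Total Functions on Long Inputs}

\subsection{Constructing a total function from a partial function}

Let $g:D\rightarrow\01$ with $D\subseteq\01^n$ and $n\geq 2$. Fix a circuit of $G\geq 1$ NAND gates
whose last gate decides membership in $D$. We will attach to $x\in D$ a proof of membership that
consists of $n$ \emph{records}. The proof can be checked by looking at two positions at a time,
and any $n-1$ records reveal nothing beyond the corresponding bits of $x$. This is the idea
of~\cite{ikos}, applied to a protocol with additive shares in the style of~\cite{gmw}.
We give a direct version, whose consistency conditions are parity constraints on a complete graph
as in Tseitin's formulas~\cite{tseitin}.

All arithmetic in this subsection is over $\F_2$. Introduce a variable $z_j$ for each gate.
If the $j$th gate has inputs $y$ and $y'$, write down the equation $z_j+1+yy'=0$. Add the equation $z_G+1=0$.
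For a given $x$, these $G+1$ quadratic equations have a solution $z$ if and only if $x\in D$.
Now substitute $z=\sigma_1+\cdots+\sigma_n$ with $\sigma_v\in\F_2^G$, and put $y_v=(x_v,\sigma_v)$.
Each monomial involves at most two of the $y_v$, so we can write the system as
\begin{equation}\label{eqsystem}
\sum_{v<w}F_{vw}(y_v,y_w)=0,
\end{equation}
for fixed functions $F_{vw}$ with values in $\F_2^{G+1}$.

The new function has $k=2n$ inputs of $b=n(G+1)$ bits. For $v\in[n]$ we read $a_{n+v}$ as the
$v$th record: it consists of $y_v=(x_v,\sigma_v)$ and of a vector $\varphi_{vw}\in\F_2^{G+1}$ for
each $w\neq v$. Every $b$-bit string can be read in this way. Call $a$ \emph{consistent} if
\begin{enumerate}
\item $a_v$ is the bit $x_v$, for all $v\in[n]$;
\item $\sum_{w\neq v}\varphi_{vw}=0$, for all $v\in[n]$;
\item $\varphi_{vw}+\varphi_{wv}=F_{vw}(y_v,y_w)$, for all $v<w$.
\end{enumerate}
Summing condition~3 over all pairs and using condition~2 gives~(\ref{eqsystem}). Hence a consistent
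$a$ has $x\in D$, and we may define a total function by
$$
\widehat{g}(a)=\begin{cases}g(x)&\mbox{if $a$ is consistent,}\\ 0&\mbox{otherwise.}\end{cases}
$$
The bits $x_v$ are repeated outside the records so that they can interfere with one another in $\ket{\Psi_a}$.

A \emph{random encoding} of $x\in D$ is a consistent $a$ chosen as follows. Let $z$ be the gate
values on $x$. Pick the $\sigma_v$ uniformly subject to $\sum_v\sigma_v=z$, and then pick the
$\varphi_{vw}$ uniformly subject to conditions~2 and~3.

\begin{lemma}\label{lemzk}
Random encodings exist for every $x\in D$. For every $W\subsetneq[n]$, the joint distribution of
the records with $v\in W$ depends only on $(x_v)_{v\in W}$.
\end{lemma}

\begin{proof}
Since $W\neq[n]$, the shares $(\sigma_v)_{v\in W}$ are independent and uniform. Now fix all $n$
shares, so that~(\ref{eqsystem}) holds. A \emph{partial solution} is a choice of the $\varphi_{vw}$
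with $v\in W$ that satisfies condition~2 for $v\in W$ and condition~3 for $v,w\in W$.

Every partial solution extends to a full solution. To see this, fix $u\notin W$.
For each pair that avoids $u$ and is not contained in $W$, at least one of its two vectors is still
unassigned, and we choose values that satisfy condition~3. Next, for each $v\notin W\cup\{u\}$,
choose $\varphi_{vu}$ to satisfy condition~2 at $v$. Finally, choose each $\varphi_{uv}$ to satisfy
condition~3. The sum of all the vectors is now the left-hand side of~(\ref{eqsystem}), which is 0.
Since condition~2 holds at every $v\neq u$, it also holds at $u$. Taking $W=\emptyset$ shows that full solutions exist.

Restriction is thus an affine map from the full solutions onto the partial solutions, so it takes
the uniform distribution to the uniform distribution. The set of partial solutions is determined by
$(y_v)_{v\in W}$, which proves the lemma.
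\end{proof}

\begin{theorem}\label{thtotal}
Let $g$ be a partial Boolean function on $n\geq 2$ bits whose domain is decided by a circuit of $G$
NAND gates. Then $\widehat{g}$ is a total function on $2n$ inputs of $n(G+1)$ bits each, and
$$
Q(\widehat{g})=O(Q(g)+n)\qquad\mbox{and}\qquad R(\widehat{g})\geq R(g).
$$
\end{theorem}

\begin{proof}
The quantum algorithm first measures $4k$ copies, and outputs 0 if the samples exhibit a violated
condition. Each condition involves at most two positions, so an inconsistent input is rejected with
probability at least $1-2e^{-4}$. A consistent input always passes.
On each further copy the algorithm measures whether the index is at most $n$. For consistent $a$
this happens with probability $1/2$, and leaves the state $\ket{\Psi_x}$.
By majority voting, $O(Q(g))$ copies of $\ket{\Psi_x}$ give $g(x)$ with error at most $1/10$.
From $O(Q(g)+1)$ copies of $\ket{\Psi_a}$ we obtain that many with probability at least $9/10$.

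For the second claim, suppose an algorithm computes $\widehat{g}$ from $r$ samples, and we are given
$r$ samples $(v,x_v)$ of some $x\in D$. For each sample, choose position $v$ or position $n+v$ by a
fair coin flip. The chosen positions are independent and uniform in $[2n]$.
Let $W$ be the set of $v$ for which position $n+v$ was chosen at least once. We know $x_v$ for all $v\in W$.
If $W=[n]$, we know $x$ and can draw a random encoding ourselves. Otherwise, Lemma~\ref{lemzk} lets
us draw the records in $W$ with the correct joint distribution. In both cases we have produced $r$
samples of a random encoding $a$ of $x$. Since $\widehat{g}(a)=g(x)$, the algorithm outputs $g(x)$
with probability at least $2/3$.
\end{proof}

\subsection{An optimal separation}

We apply the construction to the function $g_m$ of Section~\ref{secweight}.

\begin{theorem}\label{thlong}
For every sufficiently large even $m$ there is a total function $f$ on $k=2m^2$ inputs of $b=O(k^2)$
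bits each, with $Q(f)=O(k)$ and $R(f)=\Omega(k\log k)$. For every $k\geq 2$ and every $b$, each
non-constant total function has $R(f)/Q(f)=O(\log k)$.
\end{theorem}

\begin{proof}
The weight of $m$ bits can be computed by a circuit of size $O(m)$, so the domain of $g_m$ is decided
by $G=O(n)$ gates, where $n=m^2$. Take $f=\widehat{g_m}$, and combine Theorem~\ref{thtotal} with
Corollary~\ref{corgupper} and Lemma~\ref{lemglower}. The last claim follows from Lemma~\ref{lemrange}.
\end{proof}

Padding the two constructions covers all input lengths.

\begin{corollary}\label{corall}
For all sufficiently large $k$ and all $b\geq 1$, there is a total $f:(\01^b)^k\rightarrow\01$ with
$Q(f)=O(k)$ and $R(f)=\Omega(k\log\min\{k,b+\log k\})$.
\end{corollary}

\begin{proof}
If $b\leq\log k$, use $f_k$, with value 0 whenever a block contains a symbol that is not a bit.
Such a cell agrees with no graph, and the algorithm of Theorem~\ref{thbitsupper} samples it with
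probability at least $1-e^{-8}$. The lower bound of Theorem~\ref{thbitslower} is unaffected.

If $b>\log k$, let $f'$ be the largest function from Theorem~\ref{thlong} that has $k'\leq k$ inputs
of $b'\leq b$ bits. Then $\log k'=\Omega(\log\min\{k,b\})$. Let $f$ apply $f'$ to the last $b'$ bits
of the first $k'$ inputs, provided their other bits are all 0, and let $f$ be 0 otherwise.
A nonzero padding bit is detected with $O(k)$ samples. If there is none, then each copy yields a
copy for $f'$ with probability $k'/k$. Hence $Q(f)=O(k)$.
Conversely, $O(R(f))$ samples compute $f$ with error $1/10$. By Markov's inequality, with probability
$9/10$ only $O(R(f)k'/k)$ of them fall in the first $k'$ positions, and the others can be simulated.
Hence $R(f')=O(R(f)k'/k)$, which gives $R(f)=\Omega(k\log k')$.
\end{proof}

\section{Conclusion and Future Work}

We have shown that superposed inputs can outperform random samples by an unbounded factor without
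any promise. When the inputs may have polynomially many bits, the largest possible factor is
$\Theta(\log k)$. In that regime any efficiently decidable promise can be removed, at the cost of a
constant factor and $O(k)$ additional copies.

For one-bit inputs we have only placed the largest factor between $\Omega(\log\log k)$ and $O(\log k)$.
Neither construction seems able to close this gap. The first uses a number of blocks that is
exponential in $q$. The second needs one missed position to hide a record that is checked against
polynomially many others. It is possible that Corollary~\ref{corall} is tight for every $b$.
A proof would need a classical simulation that uses both totality and the length of the inputs,
since Corollary~\ref{corgupper}, Lemma~\ref{lemglower} and Theorem~\ref{thlong} show that neither
assumption is enough alone. It would also be interesting to know whether a monotone Boolean function
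can have a super-constant gap.

\end{document}
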